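# A SHORT PROOF OF FIACCO'S CONTINUITY THEOREM UNDER THE MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Fiacco's theorem on the continuity of the optimal value of a parametric nonlinear program, including its conclusions on the feasible region and the solution set. The objective is continuous, the constraints are continuously differentiable, the feasible regions are uniformly compact, and the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at one solution. A single unconstrained minimization produces the required feasible points, so the proof needs only compactness and the vanishing of the gradient at a minimum. An abstract constraint set, given by a closed map with closed values, is allowed if it excludes no otherwise feasible points near that solution for small parameters. The original proof also uses this condition, and an example shows that it cannot be replaced by interiority for each parameter value separately.

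## 1. Introduction

The results of Berge [2] and Hogan [13] reduce the continuity of an optimal value to properties of the feasible region as a point-to-set map. Evans and Gould [5] treated functional inequalities, and Gauvin and Tolle [9] treated right-hand side perturbations of inequalities and equalities under MFCQ. General perturbations were handled by Gauvin and Dubeau [8] and by Fiacco [6], who also admitted an abstract constraint set.

The essential difficulty is to show that the perturbed problem has feasible points near a given solution. Fiacco removes the equalities with the implicit function theorem and then applies results of Fiacco and Hutzler [7]. The usual route today is through the error bound of Robinson [16]; see Borwein [3], Gfrerer and Mordukhovich [10], and Mehlitz and Minchenko [15].

Our aim is a direct proof of Fiacco's main result [6, Theorem 4.2]. It concerns the problem

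$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge 0,\quad h(x,\varepsilon)=0,\quad x\in C(\varepsilon), \tag*{$P(\varepsilon)$}$$

where $x\in E^n$, $\varepsilon\in E^k$, $g=(g_1,\dots,g_m)$, $h=(h_1,\dots,h_p)$, and $C(\varepsilon)\subseteq E^n$. Given a solution $x^*$ of $P(0)$, we minimize

$$\text{(Euclidean norm of the constraint violation)}+\|x-x^*\|^2$$

over all of $E^n$. For continuously differentiable constraints satisfying MFCQ at $x^*$, the minimizer tends to $x^*$, and its violation is exactly zero for small $\varepsilon$. Under the compactness assumption and the conditions on $C$ stated below, the theorem then follows from one chain of inequalities. Sections 3 and 4 contain the whole proof and use no cited result.

The ingredients have earlier sources.

- The quadratic term and the passage to the limit in normalized violations come from McShane's proof of the multiplier rule [14]; see also Haeser and Santos [11].
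- Minimizing a perturbed violation underlies the variational proofs of Robinson's bound [3], [10]. These are the closest earlier arguments, and Section 5 compares them with ours.
- It is known that MFCQ prevents the violation from being stationary at nearby infeasible points; see Dolgopolik [4] and Abbasov [1].
- The final chain of inequalities is the standard argument of [2], [13].

Our contribution is to combine these so that neither an elimination of variables nor an error bound has to be established first.

## 2. Assumptions and Preliminaries

Let

$$F(\varepsilon)=\{x\mid g(x,\varepsilon)\ge0,\ h(x,\varepsilon)=0\},\qquad R(\varepsilon)=F(\varepsilon)\cap C(\varepsilon).$$

Write $f^*(\varepsilon)$ for the infimum of $f(\cdot,\varepsilon)$ on $R(\varepsilon)$, and $S(\varepsilon)$ for the set of points of $R(\varepsilon)$ attaining it. Norms are Euclidean and gradients are row vectors. All hypotheses are needed only for $\varepsilon$ near $0$.

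*Definition 2.1:* A point-to-set map $\Gamma$ is *closed at* $0$ if $\varepsilon_\nu\to0$, $x_\nu\in\Gamma(\varepsilon_\nu)$ and $x_\nu\to\bar x$ imply $\bar x\in\Gamma(0)$. It is *uniformly compact near* $0$ if one compact set contains $\Gamma(\varepsilon)$ for all $\varepsilon$ near $0$.

*Definition 2.2:* Let $x^*\in F(0)$, and call an index $i$ *active* if $g_i(x^*,0)=0$. MFCQ holds at $x^*$ if

(i) some $y\in E^n$ satisfies $\nabla_xh(x^*,0)y=0$ and $\nabla_xg_i(x^*,0)y>0$ for every active $i$;

(ii) the rows of $\nabla_xh(x^*,0)$ are linearly independent.

Two hypotheses of [6] need a precise formulation. The first is that $g$ and $h$ be continuously differentiable in $x$. We use it in the following form.

> **(A)** The functions $g$ and $h$ are continuous in $(x,\varepsilon)$ and differentiable in $x$, and $\nabla_xg$ and $\nabla_xh$ are continuous in $(x,\varepsilon)$ at $(x^*,0)$.

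This is weaker than the continuous differentiability in $(x,\varepsilon)$ used for the variable reduction in [6, Section 2]. Continuous constraints whose gradients are continuous only for each fixed $\varepsilon$ are covered by Theorem 5.1.

The second is that $x^*$ be interior to $C(\varepsilon)$ for $\varepsilon$ near $0$. We use it in the following form.

> **(B)** For all $(x,\varepsilon)$ in some neighborhood of $(x^*,0)$, $x\in F(\varepsilon)$ implies $x\in C(\varepsilon)$.

Condition (B) holds whenever a fixed ball about $x^*$ lies in $C(\varepsilon)$ for all small $\varepsilon$. It is also implied by the property required of the set $M$ in the proof of [6, Theorem 4.2], which places every solution of $h=0$ near $(x^*,0)$ in the interior of $C(\varepsilon)$. Thus (B) asks no more than that proof uses. If interiority is assumed only for each $\varepsilon$ separately, as the wording in [6] permits, the statement is false; see Section 5.

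## 3. A Continuity Property of $F(\varepsilon)$

*Lemma 3.1:* If (A) and MFCQ hold at $x^*\in F(0)$, then there are points $z(\varepsilon)\in F(\varepsilon)$, for $\varepsilon$ near $0$, such that $z(\varepsilon)\to x^*$ as $\varepsilon\to0$.

*Proof:* Let $r=(\min\{g_1,0\},\dots,\min\{g_m,0\},h_1,\dots,h_p)$, so that $x\in F(\varepsilon)$ exactly when $r(x,\varepsilon)=0$. The function

$$x\mapsto\|r(x,\varepsilon)\|+\|x-x^*\|^2 \tag{1}$$

is continuous and tends to infinity with $\|x\|$, so it has a minimizer $z(\varepsilon)$. Comparison with $x=x^*$ gives

$$\|z(\varepsilon)-x^*\|^2\le\|r(x^*,\varepsilon)\|\to0\qquad(\varepsilon\to0). \tag{2}$$

Suppose that $r(z(\varepsilon),\varepsilon)\ne0$ along some sequence $\varepsilon\to0$. Since $\min\{t,0\}^2$ has derivative $2\min\{t,0\}$, the function (1) is differentiable wherever $r\neq0$. Its gradient therefore vanishes at $z(\varepsilon)$:

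$$u_\varepsilon\nabla_xg+w_\varepsilon\nabla_xh+2(z(\varepsilon)-x^*)^T=0,\qquad (u_\varepsilon,w_\varepsilon)=\frac{r}{\|r\|},$$

with all functions evaluated at $(z(\varepsilon),\varepsilon)$. Along a subsequence, $(u_\varepsilon,w_\varepsilon)$ converges to a unit vector $(u,w)$, and by (2) and (A),

$$u\nabla_xg(x^*,0)+w\nabla_xh(x^*,0)=0. \tag{3}$$

Here $u\le0$. Also $u_i=0$ for inactive $i$, because then $g_i(z(\varepsilon),\varepsilon)>0$ for small $\varepsilon$. Multiplying (3) by the vector $y$ of MFCQ (i) gives $u=0$, and MFCQ (ii) then gives $w=0$. This contradicts $\|(u,w)\|=1$. Hence $z(\varepsilon)\in F(\varepsilon)$ for all $\varepsilon$ near $0$. ∎

## 4. Continuity of $f^*(\varepsilon)$ and Closedness of $R(\varepsilon)$ and $S(\varepsilon)$

*Theorem 4.1* (Fiacco [6, Theorem 4.2]): Let $f$ be continuous and let $R$ be uniformly compact near $0$. Let $C(\varepsilon)$ be a closed set for $\varepsilon$ near $0$, and let the map $C$ be closed at $0$. Suppose that (A), (B) and MFCQ hold at some $x^*\in S(0)$. Then $S(\varepsilon)\ne\emptyset$ for $\varepsilon$ near $0$, the maps $R$ and $S$ are closed at $0$, and $f^*$ is continuous at $0$.

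*Proof:* The map $R$ is closed at $0$ because $g$ and $h$ are continuous and $C$ is closed at $0$. For small $\varepsilon$, the set $R(\varepsilon)$ is closed and bounded, and it contains $z(\varepsilon)$ by Lemma 3.1 and (B). Hence $S(\varepsilon)\neq\emptyset$.

Let $\varepsilon_\nu\to0$, $x_\nu\in S(\varepsilon_\nu)$ and $x_\nu\to\bar x$. Then $\bar x\in R(0)$, so

$$f^*(0)\le f(\bar x,0)=\lim_\nu f^*(\varepsilon_\nu)\le\lim_\nu f(z(\varepsilon_\nu),\varepsilon_\nu)=f(x^*,0)=f^*(0). \tag{4}$$

Thus $\bar x\in S(0)$, and $S$ is closed at $0$.

By uniform compactness, every sequence $\varepsilon_\nu\to0$ has a subsequence with convergent solutions $x_\nu\in S(\varepsilon_\nu)$. Along it, $f^*(\varepsilon_\nu)\to f^*(0)$ by (4). Therefore $f^*$ is continuous at $0$. ∎

When there is no abstract constraint, all the conditions on $C$ hold automatically, and we recover [6, Corollary 4.3].

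*Corollary 4.2:* Let $C(\varepsilon)\equiv E^n$. If $f$ is continuous, $R$ is uniformly compact near $0$, and (A) and MFCQ hold at some $x^*\in S(0)$, then all the conclusions of Theorem 4.1 hold.

## 5. Concluding Remarks, a Counterexample, and an Extension

**Comparison with earlier proofs.** The proof in [6] uses the implicit function theorem, the inheritance of MFCQ by the reduced problem, a feasible direction lemma from [7], and a separate theorem for inequality constraints. Lemma 3.1 replaces all four.

The shortest earlier derivation known to us starts from Robinson's bound

$$\operatorname{dist}(x,F(\varepsilon))\le\kappa\|r(x,\varepsilon)\|\qquad\text{for }(x,\varepsilon)\text{ near }(x^*,0);$$

compare [15, Lemma 2.5 and Section 4.1.1]. This bound already contains Lemma 3.1, so its proof must be counted. Robinson [16] obtains it by successive approximation from a stability theory for linear systems. The variational proofs start from a sequence of points at which the bound fails and build an auxiliary problem around each, with constants adjusted to the size of the failure. They then use Ekeland's principle [3] or optimality conditions for nonsmooth problems [10].

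In (1), the center is always $x^*$, the weight is always $1$, and the function is differentiable at every point where we differentiate it. No constants or radii have to be chosen. MFCQ is applied directly from its definition, with no separation or open mapping theorem. These savings are possible because continuity of $f^*$ does not require a linear error bound: the square-root estimate (2) is enough.

**The interiority hypothesis.** Take $n=k=1$, $f(x,\varepsilon)=x$, $g\equiv1$, and

$$h(x,\varepsilon)=(x+\varepsilon)(x-1),\qquad C(0)=[-1,2],\qquad C(\varepsilon)=[-\varepsilon^2,2]\quad(\varepsilon\ne0).$$

Since $C(\varepsilon)\subseteq C(0)$ for $|\varepsilon|\le1$, the map $C$ is closed at $0$ and $R$ is uniformly compact near $0$. The unique solution $x^*=0$ of $P(0)$ is interior to every $C(\varepsilon)$. MFCQ holds there because $\nabla_xh(0,0)=-1$.

For $0<\varepsilon<1$, however, $R(\varepsilon)=S(\varepsilon)=\{1\}$. Thus $f^*(\varepsilon)=1$ while $f^*(0)=0$, and $S$ is not closed at $0$. With $h=x+\varepsilon$ instead, $S(\varepsilon)$ is empty for these $\varepsilon$. Some uniformity in $\varepsilon$, such as (B), is therefore needed in any correct version of the theorem.

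**Weaker differentiability.** Continuity of the gradients can be dropped if one admits Brouwer's theorem: every continuous map of a closed Euclidean ball into itself has a fixed point. The argument adapts the fixed point method used by Halkin [12] for multiplier rules. Sections 3 and 4 do not depend on it.

*Theorem 5.1:* Lemma 3.1, Theorem 4.1 and Corollary 4.2 remain true when (A) is replaced by the following assumption: $g$ and $h$ are continuous in $(x,\varepsilon)$, and $g(\cdot,0)$ and $h(\cdot,0)$ are Fréchet differentiable at $x^*$.

*Proof:* Section 4 uses derivatives only through Lemma 3.1, so it suffices to prove the lemma. Regard $h$ as a column vector, and let $U$ be the closed unit ball of $E^p$ (a single point if $p=0$). By MFCQ (ii), there is a matrix $D$ with $\nabla_xh(x^*,0)D=I$. Replace $y$ by a positive multiple so large that $\nabla_xg_i(x^*,0)(y+Dv)\ge1$ for all $v\in U$ and all active $i$.

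Put $x_t(v)=x^*+t(y+Dv)$. As $t\downarrow0$, uniformly in $v\in U$,

$$h(x_t(v),0)=tv+o(t),\qquad g_i(x_t(v),0)\ge t+o(t)\quad(i\text{ active}),$$

and the inactive $g_i$ remain positive. Fix any sufficiently small $t>0$. Then the inequalities

$$g(x_t(v),\varepsilon)>0,\qquad\|v-t^{-1}h(x_t(v),\varepsilon)\|<1\qquad\text{for all }v\in U$$

hold at $\varepsilon=0$. By continuity and the compactness of $U$, they hold for all $\varepsilon$ in a neighborhood of $0$ depending on $t$.

For such $\varepsilon$, the map $v\mapsto v-t^{-1}h(x_t(v),\varepsilon)$ sends $U$ into itself, so it has a fixed point $v$. Then $x_t(v)\in F(\varepsilon)$ and $\|x_t(v)-x^*\|\le t(\|y\|+\|D\|)$. Since $t$ can be arbitrarily small, $\operatorname{dist}(x^*,F(\varepsilon))\to0$. Take $z(\varepsilon)$ to be a point of the closed set $F(\varepsilon)$ nearest to $x^*$. ∎

This extension itself implies a form of Brouwer's theorem, even for constraints that are $C^1$ in $x$ for each $\varepsilon$. Let $\varphi:E^n\to E^n$ be bounded and $C^1$. Take $k=1$, $f\equiv0$, $g\equiv1$, $C\equiv E^n$, and

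$$h(x,0)=x,\qquad h(x,\varepsilon)=x-\varepsilon\varphi(x/\varepsilon)\quad(\varepsilon\neq0).$$

The hypotheses of the extended theorem hold at $x^*=0$, and any $x\in S(\varepsilon)$ with $\varepsilon\ne0$ gives a fixed point $x/\varepsilon$ of $\varphi$. This explains why a fixed point theorem appears in the extension. Under the smoothness used in Fiacco's proof, the minimization of (1) suffices.
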